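\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ks}{k_{\mathrm{sym}}}

\begin{document}

\begin{frontmatter}

\title{The worst-case convergence rate of the symmetric Kaczmarz-Tanabe method for a given real Kaczmarz-Tanabe spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how slowly the symmetric Kaczmarz-Tanabe method can converge on a consistent system of $m$ equations when the behaviour of the Kaczmarz-Tanabe method on that system is known. Let $\lambda_1,\ldots,\lambda_r$ be the eigenvalues of the Kaczmarz-Tanabe matrix on the row space, and let $\tau=\sum_j|1+\lambda_j|^2/(1-|\lambda_j|^2)$. We show that the symmetric method halves every error in $O(m\tau\min\{m,\tau\})$ iterations, by means of a rate estimate whose leading constant is optimal. For every real spectrum, we determine the worst case up to an absolute constant, provided that $m$ is at least a fixed multiple of $\sum_j1/(1+\lambda_j)$; this sum never exceeds $m$. We also determine the worst case up to an absolute constant when only a bound $\rho$ on the spectral radius is given, for $r\ge3$ and $m\ge(1+\rho)r$. In particular, for $m\ge2r\ge6$ the symmetric method can need order $mr^2$ iterations on a system that the Kaczmarz-Tanabe method solves exactly in $r$ iterations. Finally, if the Kaczmarz-Tanabe method halves every error in $\ell\ge2$ iterations, the worst case for the symmetric method is of order $m\ell\min\{m,\ell\}$.
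\end{abstract}

\end{frontmatter}

\section{Introduction}

Image reconstruction from projections leads to a linear system
\begin{align}\label{system}
  Ax=b,\qquad A=(a_1,\ldots,a_m)^T\in\R^{m\times n},
\end{align}
which often has more equations than its rank $r$. Throughout, \eqref{system} is consistent, $m\ge2$, and $A$ has no zero row. Scaling an equation does not affect the methods below, so we take $\|a_i\|=1$, where $\|\cdot\|$ is the $2$-norm.

The Kaczmarz method \cite{Kaczmarz} projects the iterate onto the hyperplanes of \eqref{system} in the order $1,\ldots,m$. Treating one sweep as one iteration gives the Kaczmarz-Tanabe method \cite{Tanabe,Kang2021}. The order $1,\ldots,m,m-1,\ldots,2$ gives the symmetric Kaczmarz-Tanabe method \cite{BE,Kang2022}. Put
\begin{align*}
  P_i=I-a_ia_i^T,\qquad Q=P_m\cdots P_1,\qquad \bar Q=P_2\cdots P_{m-1}.
\end{align*}
Let $y_k$ be the iterates and $x^\dagger$ the minimum norm solution. The error $e_k=y_k-x^\dagger-P_{N(A)}y_0$ lies in $N(A)^\bot$. One iteration multiplies it by $Q$ in the first method and by $\bar QQ$ in the second. We regard all these matrices as operators on the $r$-dimensional space $N(A)^\bot$, and we write $\sigma=\|Q\|$. The eigenvalues of $Q$ are $\lambda_1,\ldots,\lambda_r$, where $\lambda_r=0$ because $Qa_1=0$.

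Kang derived the standard forms of both methods and obtained the following estimate.

\begin{thm}[{\cite[Theorem 3.12]{Kang2022}}]\label{thm.Kang}
For the symmetric Kaczmarz-Tanabe method with $\sigma>0$ and $e_k\ne0$, we have $\|e_{k+1}\|<\sigma\|e_k\|$ or $\|e_{k+2}\|<\sigma^2\|e_k\|$.
\end{thm}

On the basis of this estimate and of experiments, \cite{Kang2022} ranks one symmetric iteration between one and two Kaczmarz-Tanabe iterations. However, $Q$ is in general not normal, and its powers can decay much faster than $\sigma^k$. Theorem \ref{thm.Kang} therefore does not say how far the symmetric method can fall behind.

Hansen and Hochstenbach \cite[Section 3.4]{HH} note that the asymptotic factor of the symmetric method is $\sigma^2$, and they report that this method is often considerably slower in practice. Yu and Diakonikolas \cite{YD}, sharpening results of Oswald and Zhou \cite{OZ}, bound $\sigma$ in terms of the singular values and row correlations of $A$. Xiao, Xiao and Sun \cite{XXS} compare the symmetric order with the randomized order in coordinate descent. These results do not bound $\sigma$ in terms of the eigenvalues of $Q$. One such bound follows by combining Halperin's inequality $\|x-Qx\|^2\le m(\|x\|^2-\|Qx\|^2)$ \cite{Halperin} with the resolvent estimate of Davies and Simon \cite{DS}: if all $|\lambda_j|\le\rho$, then $1/(1-\sigma^2)=O(mr^2/(1-\rho)^2)$. Our results improve this bound and supply matching lower bounds.

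Let $\ks$ be the least $k$ with $\|(\bar QQ)^k\|\le1/2$, and define
\begin{align}\label{gamma.tau}
  \gamma=\frac{1+\sigma^2}{1-\sigma^2},\qquad
  \tau=\sum_{j=1}^r\frac{|1+\lambda_j|^2}{1-|\lambda_j|^2}.
\end{align}
We write $f\asymp g$ if $f/g$ lies between two positive absolute constants. We shall see that $\ks\asymp\gamma$. Our results are as follows.
\begin{itemize}
\item For every $A$,
\begin{align}\label{Phi}
  \gamma\le\Phi(m,\tau):=\frac{m+\tau}{2}+\frac{2}{\pi^2}\,m\tau\min\{m,\tau\}
\end{align}
(Theorem \ref{thm.upper}). The constant $2/\pi^2$ cannot be lowered, either for $\tau<m$ or for $\tau>m$ (Section \ref{sec.examples}).

\item The main result is Theorem \ref{thm.spectrum}. Prescribe any real eigenvalues $1>\lambda_1\ge\cdots\ge\lambda_{r-1}>-1$ and $\lambda_r=0$, where $r\ge2$, and let $m\ge1100\sum_j1/(1+\lambda_j)$. Then the largest possible value of $\ks$ is of order
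\begin{align*}
  m\tau\min\Big\{m,\ \tau-\frac{1+\lambda_1}{1-\lambda_1}\Big\}.
\end{align*}
Without the factor $1100$, the condition on $m$ is necessary for the spectrum to occur.

\item The worst case is also determined up to absolute constants when we know only that the spectral radius is at most $\rho$, for $r\ge3$ and $m\ge(1+\rho)r$ (Theorem \ref{thm.radius}), or only that $\|Q^\ell\|\le1/2$, for $\ell\ge2$ (Theorem \ref{thm.count}).
\end{itemize}

Section \ref{sec.upper} proves the upper bounds. Section \ref{sec.realization} estimates the number of equations needed to realize a given contraction as a Kaczmarz-Tanabe matrix. Section \ref{sec.worst} uses this estimate to prove the lower bounds. Section \ref{sec.examples} gives two families of examples for which \eqref{Phi} is asymptotically an equality.

\section{The standard form and the convergence rate of the symmetric Kaczmarz-Tanabe method}
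\label{sec.upper}

By choosing an orthonormal basis of $N(A)^\bot$, we may assume that $n=r$. Let $L$ be the strictly lower triangular part of $AA^T$, so that $AA^T=I+L+L^T$, and put $S=L-L^T$. We first recall the standard form $Q=I-A^T(I+L)^{-1}A$ and its energy identity (see \cite{BE,Kang2022} and \cite[Lemma 1]{YD}).

\begin{lem}\label{lem.standard}
For $x\in\R^r$, let $c=(I+L)^{-1}Ax$. Then
\begin{align*}
  x-Qx=A^Tc,\qquad \|x\|^2-\|Qx\|^2=\|c\|^2.
\end{align*}
In particular, $\sigma<1$.
\end{lem}
\begin{proof}
Put $x_0=x$ and $x_i=P_ix_{i-1}=x_{i-1}-c_ia_i$. Then $c_i=a_i^Tx-\sum_{j<i}(a_i^Ta_j)c_j$, which says that $(I+L)c=Ax$. Now sum the identities $x_{i-1}-x_i=c_ia_i$ and $\|x_{i-1}\|^2-\|x_i\|^2=c_i^2$. If $x\ne0$, then $c\ne0$.
\end{proof}

The next lemma is a finite-step form of the known fact that the symmetric method has asymptotic factor $\sigma^2$. It removes the alternative in Theorem \ref{thm.Kang}, since it always gives $\|e_{k+2}\|\le\sigma^3\|e_k\|$.

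\begin{lem}\label{lem.rate}
For $k\ge1$, we have $\sigma^{2k}\le\|(\bar QQ)^k\|\le\sigma^{2k-1}$. Moreover, $\sigma\le e^{-1/\gamma}$ and $\gamma/4\le\ks\le2\gamma$.
\end{lem}
\begin{proof}
From $Q=QP_1$ and $P_1\bar QQ=Q^TQ$ we get
\begin{align*}
  (\bar QQ)^k=\bar QQ(Q^TQ)^{k-1},\qquad P_1(\bar QQ)^k=(Q^TQ)^k.
\end{align*}
This proves the first claim. The others are clear if $\sigma=0$. Otherwise, let $q=\ln(1/\sigma)$. Then $\gamma=\coth q$, so $\max\{1,1/q\}\le\gamma\le1+1/q$. The first claim gives $\max\{1,\frac{\ln2}{2q}\}\le\ks\le\frac32+\frac{\ln2}{2q}$, and the result follows.
\end{proof}

To relate $\gamma$ to the eigenvalues, we use the Cayley transform. For a real square matrix $T$ with $\|T\|<1$, let
\begin{align}\label{Cayley}
  X=(I+T)(I-T)^{-1}=H+K,\qquad H=H^T,\quad K=-K^T.
\end{align}
If $z=x-Tx$, then $Xz=x+Tx$ and $z^THz=\|x\|^2-\|Tx\|^2$. Hence $H>0$ and
\begin{align}\label{variational}
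  \frac{1+\|T\|^2}{1-\|T\|^2}=\max_{z\ne0}\frac{\|z\|^2+\|Xz\|^2}{2z^THz}.
\end{align}
Conversely, every real $X$ with positive definite symmetric part arises in this way from $T=(X-I)(X+I)^{-1}$, and $\|T\|<1$. Inequalities between Hermitian matrices refer to their quadratic forms.

The following lemma is a matrix variant of classical estimates for dissipative Volterra operators \cite{GK}; compare also \cite{DS}.

\begin{lem}\label{lem.skew}
Let $X$ be a real matrix with symmetric part $H>0$, skew-symmetric part $K$ and eigenvalues $\xi_j$. Put $t_j=|\xi_j|^2/\operatorname{Re}\xi_j$. Then
\begin{align*}
  \tr H\le\sum_jt_j,\qquad \|K\|\le\frac2\pi\sum_jt_j.
\end{align*}
\end{lem}
\begin{proof}
Each $\operatorname{Re}\xi_j$ is positive, and $\tr H=\sum_j\operatorname{Re}\xi_j\le\sum_jt_j$.

Suppose that $\kappa=\|K\|>0$. The Hermitian matrix $B_s=sI+\mathrm iK$ is positive definite for $s>\kappa$ and singular for $s=\kappa$. For $s>\kappa$, let $\beta_j(s)>0$ be the eigenvalues of $H^{1/2}B_s^{-1}H^{1/2}$. Then
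\begin{align*}
  \prod_j(s+\mathrm i\xi_j)=\det(B_s+\mathrm iH)=\det B_s\prod_j(1+\mathrm i\beta_j(s)).
\end{align*}
Take arguments in $(0,\pi)$. The functions $\sum_j\arg(s+\mathrm i\xi_j)$ and $\sum_j\arctan\beta_j(s)$ are continuous, agree modulo $2\pi$, and tend to $0$ as $s\to\infty$. They are therefore equal. As $s\downarrow\kappa$, the largest $\beta_j(s)$ tends to infinity, so
\begin{align*}
  \sum_j\arg(\kappa+\mathrm i\xi_j)\ge\pi/2.
\end{align*}
The point $\kappa+\mathrm i\xi_j$ lies on the circle with centre $\kappa+\mathrm it_j/2$ that touches the real axis. Its argument is thus at most $2\arctan(t_j/(2\kappa))\le t_j/\kappa$. Summing over $j$ proves the claim.
\end{proof}

\begin{lem}\label{lem.bounds}
Let $X,H,K$ be given by \eqref{Cayley} with $T=Q$. Then $H^{-1}\le A^TA$, and
\begin{align}
  2\gamma&\le\|A\|^2+\|(A^TA)^{-1}\|\,(1+\|S\|^2),\label{bound.A}\\
  2\gamma&\le m+\|H\|+\min\Big\{\frac{4m^2}{\pi^2}\|H\|,\ m\|K\|^2\Big\}.\label{bound.X}
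\end{align}
\end{lem}
\begin{proof}
Write an arbitrary $z$ as $x-Qx$. By Lemma \ref{lem.standard}, $z=A^Tc$ and $z^THz=\|c\|^2$. Since $A(A^TA)^{-1}A^T$ is an orthogonal projection, $z^T(A^TA)^{-1}z\le z^THz$. Hence $H^{-1}\le A^TA\le mI$. Moreover,
\begin{align*}
  AXz=A(2x-z)=(2I+2L-AA^T)c=(I+S)c.
\end{align*}
As $S$ is skew-symmetric, $\|AXz\|^2\le(1+\|S\|^2)\|c\|^2$. Together with $\|z\|\le\|A\|\|c\|$ and \eqref{variational}, this proves \eqref{bound.A}.

Apply Lemma \ref{lem.skew} to the triangular matrix $(1+\varepsilon)I+2L=(AA^T+\varepsilon I)+S$ and let $\varepsilon\downarrow0$. We obtain $\|S\|\le2m/\pi$, so \eqref{bound.A} gives the first bound in \eqref{bound.X}. The second follows from \eqref{variational} and
\begin{align*}
  \frac{\|Xz\|^2}{z^THz}\le\|XH^{-1}X^T\|=\|H+KH^{-1}K^T\|\le\|H\|+m\|K\|^2.
\end{align*}
This completes the proof.
\end{proof}

\begin{thm}\label{thm.upper}
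For every $A$ without zero rows, $\gamma\le\Phi(m,\tau)$. Consequently, the errors of the symmetric Kaczmarz-Tanabe method satisfy
\begin{align*}
  \|e_k\|\le\sigma^{2k-1}\|e_0\|\le\exp\Big(-\frac{2k-1}{\Phi(m,\tau)}\Big)\|e_0\|,\qquad k\ge1.
\end{align*}
\end{thm}
\begin{proof}
The eigenvalues of $X$ are $\xi_j=(1+\lambda_j)/(1-\lambda_j)$, and $|\xi_j|^2/\operatorname{Re}\xi_j=|1+\lambda_j|^2/(1-|\lambda_j|^2)$. Lemma \ref{lem.skew} gives $\|H\|\le\tr H\le\tau$ and $\|K\|\le2\tau/\pi$. Insert these bounds in \eqref{bound.X} and use Lemma \ref{lem.rate}.
\end{proof}

\section{The realization of a contraction as a Kaczmarz-Tanabe matrix}
\label{sec.realization}

For the lower bounds, we first design the iteration matrix and then find equations that produce it. From now on, a \emph{projection} means a matrix $I-aa^T$ with a unit \emph{normal} $a$. If a product of projections in $\R^r$ has norm less than $1$, then the normals span $\R^r$. The product is then the matrix $Q$ of a system of rank $r$. Repeating the last row increases $m$ without changing $Q$.

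Kuo and Wu \cite{KW} showed that every singular complex matrix of norm less than $1$ is a product of orthogonal projections, and Oikhberg \cite{Oikhberg} studied the number of factors. We need a real version with hyperplanes, in which the count can remain small even when the norm is very close to $1$. We use the classical device of turning a hyperplane in small steps.

\begin{defn}
Let $(a,f_1,\ldots,f_d)$ be an orthonormal frame. A \textbf{$k$-step turn through $\vartheta$ along $f_i$} is the sequence of projections with normals $\cos(j\vartheta/k)a+\sin(j\vartheta/k)f_i$, $j=1,\ldots,k$. After the turn, the vectors $a$ and $f_i$ of the frame are replaced by
\begin{align*}
  a'=\cos\vartheta\,a+\sin\vartheta\,f_i,\qquad f_i'=\cos\vartheta\,f_i-\sin\vartheta\,a.
\end{align*}
\end{defn}

The turn maps $f_i$ to $\cos^k(\vartheta/k)f_i'$ and fixes the other $f_l$. Two one-step turns through $\vartheta$ and $-\vartheta$ restore the frame and multiply $f_i$ by $\cos^2\vartheta$, which can be any number in $[0,1]$. We call this \emph{shrinking} $f_i$. We shall use
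\begin{align}\label{elementary}
  \cos^{2k}(\vartheta/k)\ge1-\frac{\vartheta^2}{k},\qquad
  1-g\cos\theta\ge\sin^2\frac\theta2\ge\frac{\theta^2}{\pi^2},
\end{align}
where $0\le g\le1$ and $0\le\theta\le\pi$. The notation $0\oplus T$ refers to $\R e\oplus\R^d$, where $e$ is one additional unit vector.

\begin{lem}\label{lem.small}
Let $T$ be a real matrix of order $1$ or $2$ with $\|T\|<1$. Suppose that $W>0$ and
\begin{align}\label{W}
  |v^T(I-T)u|^2\le W^2(\|u\|^2-\|Tu\|^2)(\|v\|^2-\|Tv\|^2)
\end{align}
for all $u,v$. Then $0\oplus T$ is a product of at most $100W$ projections.
\end{lem}
\begin{proof}
Taking $u=v$ to be a leading right singular vector shows that $W>1/2$. Let $k=\lceil20W\rceil$. We use the projection with normal $e$, then at most four $k$-step turns, and then at most two shrinkings. The total is at most $4k+5\le80W+9\le100W$.

Suppose that $T$ is a scalar. If $T\ge0$, one shrinking suffices. If $T<0$, then \eqref{W} gives $1-T^2\ge1/W\ge\pi^2/k$. By \eqref{elementary}, a turn through $\pi$ followed by a shrinking gives $T$.

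Now let $T$ have order $2$. Choose orthonormal right singular vectors $x,w$, with singular values $\sigma_1\ge\sigma_2$, so that for some $\theta\in[0,\pi]$
\begin{align*}
  Tx&=\sigma_1x', & x'&=\cos\theta\,x+\sin\theta\,w,\\
  Tw&=\pm\sigma_2w', & w'&=\cos\theta\,w-\sin\theta\,x.
\end{align*}
Put $\delta_i=1-\sigma_i^2$, so that $\delta_1\le\delta_2$. By \eqref{W},
\begin{align}\label{entries}
  1-\sigma_1\cos\theta\le W\delta_1,\quad
  1\mp\sigma_2\cos\theta\le W\delta_2,\quad
  \sigma_1\sin\theta\le W\sqrt{\delta_1\delta_2}.
\end{align}
We shall move the frame $(e,x,w)$ to $(\pm e,x',\pm w')$ by turns. The squared angles of the turns along the second vector will sum to at most $20W\delta_1$, and those along the third vector to at most $20W\delta_2$. By \eqref{elementary}, the images of $x$ and $w$ then have lengths at least $\sigma_1$ and $\sigma_2$, and two shrinkings finish the construction.

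\emph{Case 1: $W\delta_2\ge1/4$.} Turn through $\pi/2$ along the third vector, through $-\theta$ along the second, and through $\mp\pi/2$ along the third. The successive frames are
\begin{align}\label{three.turns}
  (e,x,w)\to(w,x,-e)\to(w',x',-e)\to(\pm e,x',\pm w').
\end{align}
By \eqref{elementary} and \eqref{entries}, $\theta^2\le\pi^2W\delta_1$. Also $2(\pi/2)^2\le2\pi^2W\delta_2$, as required.

\emph{Case 2: $W\delta_2<1/4$.} By \eqref{entries}, $\sigma_1\cos\theta>3/4$ and $\pm\sigma_2\cos\theta>3/4$. Thus $\theta<\pi/2$, the upper sign holds, and $\tan\theta\le\frac43W\sqrt{\delta_1\delta_2}$. Define angles in $[0,\pi/2)$ by
\begin{align*}
  \sin\phi=\sqrt{W\delta_2},\quad \tan\psi=\frac{\tan\theta}{\sin\phi},\quad
  \tan\phi'=\frac{\tan\phi}{\cos\psi},\quad \sin\psi'=\cos\phi\sin\psi.
\end{align*}
Then $\psi'\le\psi\le\tan\psi\le\frac43\sqrt{W\delta_1}\le\frac23$ and $\phi\le\phi'\le\tan\phi'\le2\sqrt{W\delta_2}$. These angles are within the required bounds.

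Turn through $\phi$ along the third vector and through $-\psi$ along the second. In the resulting frame, $e$ has coordinates $(\cos\phi\cos\psi,\cos\phi\sin\psi,-\sin\phi)$, and the second vector is
\begin{align*}
  \tilde x=\cos\psi\,x+\sin\psi(\cos\phi\,e+\sin\phi\,w).
\end{align*}
Next turn through $-\phi'$ along the third vector and through $\psi'$ along the second. This returns the first vector to $e$. The second vector becomes
\begin{align*}
  \frac{\tilde x-\sin\psi'\,e}{\cos\psi'}=\frac{\cos\psi\,x+\sin\psi\sin\phi\,w}{\cos\psi'}=x'.
\end{align*}
Turns preserve the orientation of the frame, so the third vector is $w'$.
\end{proof}

Let $\|\cdot\|_*$ denote the sum of the singular values. For $H>0$ and skew-symmetric $K$, put
\begin{align*}
  \Theta(H,K)=\|H^{-1/2}KH^{-1/2}\|_*.
\end{align*}
This quantity is subadditive in $K$ and invariant under simultaneous congruence of $H$ and $K$. It is nonincreasing in $H$, because $H\ge H'>0$ implies $\|H'^{1/2}H^{-1/2}\|\le1$.

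We now split a general contraction along a Schur form, in the spirit of the triangular models of Liv\v{s}ic and Brodskii \cite{Brodskii}.

\begin{thm}\label{thm.realization}
Let $T\in\R^{d\times d}$ with $\|T\|<1$, and let $H,K$ be given by \eqref{Cayley}. Then $0\oplus T$ is a product of at most
\begin{align*}
  50\big(d+\tr H^{-1}+\Theta(H,K)\big)
\end{align*}
projections in $\R^{d+1}$.
\end{thm}
\begin{proof}
By the real Schur decomposition, there is an orthogonal $U$ such that, with $B=UH^{-1/2}$, the matrix
\begin{align*}
  G=B(I-T)^{-1}B^T=\tfrac12B(I+H+K)B^T
\end{align*}
is block lower triangular with diagonal blocks of order $1$ or $2$. We have
\begin{align*}
  I-T=B^TG^{-1}B,\qquad G+G^T=I+BB^T.
\end{align*}
Let $B_j$ be the block rows of $B$. Then $G_{ij}=B_iB_j^T$ for $i>j$, and $G_{jj}+G_{jj}^T=I+B_jB_j^T$.

Put $R_j=I-B_j^TG_{jj}^{-1}B_j$. Starting from $x_0=x$, let $x_j=R_jx_{j-1}=x_{j-1}-B_j^Tc_j$, where
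\begin{align*}
  G_{jj}c_j=B_jx_{j-1}=B_jx-\sum_{i<j}G_{ji}c_i.
\end{align*}
Thus $Gc=Bx$, and the last vector is $x-B^Tc=Tx$. So $T$ is the product of the $R_j$.

Each $R_j$ is the identity on the orthogonal complement of the row space of $B_j$. With $C_j=G_{jj}^{-1}B_j$, the identity for $G_{jj}+G_{jj}^T$ gives
\begin{align*}
  I-R_j^TR_j=C_j^TC_j,\qquad I-R_j=C_j^TG_{jj}^TC_j.
\end{align*}
Hence the restriction of $R_j$ to the row space of $B_j$ has norm less than $1$ and satisfies \eqref{W} with $W=\|G_{jj}\|$. Apply Lemma \ref{lem.small} in the span of this space and $e$, using the same $e$ for every $j$. It writes $0\oplus R_j$ as a product of at most $100\|G_{jj}\|$ projections. Finally, deleting the off-diagonal blocks does not increase $\|\cdot\|_*$, so
\begin{align*}
  \sum_j\|G_{jj}\|\le\|G\|_*\le\tfrac12\big(\tr H^{-1}+d+\Theta(H,K)\big).
\end{align*}
This proves the theorem.
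\end{proof}

\section{The worst-case convergence rate of the symmetric Kaczmarz-Tanabe method}
\label{sec.worst}

We first construct a triangular matrix with a prescribed diagonal whose symmetric part has norm comparable to its trace, while $\Theta$ stays proportional to the dimension. We use Kato's square root theorem \cite[Theorem V.3.35]{Kato}: if $V+V^*\ge0$, then $V$ has a square root $Y$ with $|\operatorname{Im}v^*Yv|\le\operatorname{Re}v^*Yv$ for every complex vector $v$.

\begin{lem}\label{lem.triangular}
Let $\mu_1,\ldots,\mu_p>0$ have sum $h$. There are a real lower triangular matrix $X$ with this diagonal and a vector $z$ such that the symmetric and skew-symmetric parts $H,K$ of $X$ satisfy
\begin{gather*}
  H\ge\tfrac13\diag(\mu_j),\qquad \Theta(H,K)\le3p,\\
  z^THz=1,\qquad \|z\|^2\le8/h,\qquad \|H^{-1/2}Kz\|\le1.
\end{gather*}
\end{lem}
\begin{proof}
Place points $q_0,\ldots,q_p=-q_0$ in order on a half of the unit circle, so that the arc from $q_{j-1}$ to $q_j$ has length $\pi\mu_j/h$. Write $q_j-q_{j-1}=c_jw_j$ with $\|w_j\|=1$ and $0<c_j\le\pi\mu_j/h$. Let $V$ be unit lower triangular with $V_{ij}=2w_i^Tw_j$ for $i>j$. Its symmetric part $H_V$ is the Gram matrix of the $w_j$. Since $w_j\perp q_j+q_{j-1}$,
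\begin{align*}
  (Vc)_j=w_j^T(q_j+q_{j-1}-2q_0)=w_j^T(q_p-q_0)=(H_Vc)_j.
\end{align*}
Thus the skew-symmetric part of $V$ satisfies $K_Vc=0$. Also $c^TH_Vc=\|q_p-q_0\|^2=4$.

Let $Y$ be Kato's square root of $V$. Its eigenvalues all equal $1$, so it is the principal square root, which is given by the terminating binomial series in $V-I$. Hence $Y$ is real and unit lower triangular. Its symmetric and skew-symmetric parts satisfy $-H_Y\le\mathrm iK_Y\le H_Y$. A null vector of $H_Y$ would therefore be a null vector of $K_Y$ and of $Y$. It follows that
\begin{align}\label{sector}
  H_Y>0,\qquad \|H_Y^{-1/2}K_YH_Y^{-1/2}\|\le1.
\end{align}
The matrix $Z=H_Y^{-1/2}YH_Y^{-1/2}$ thus has norm at most $\sqrt2$. Since $H_Y^{-1/2}VH_Y^{-1/2}=ZH_YZ$, we get
\begin{align*}
  \Theta(H_Y,K_V)\le\|ZH_YZ\|_*\le2\tr H_Y=2p.
\end{align*}

Let $D=\diag(\sqrt{\mu_j})$ and
\begin{align*}
  X=\tfrac13D(I+Y+V)D.
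\end{align*}
This matrix has the required diagonal, and $H\ge D^2/3$. Furthermore, $\Theta(H,K)\le\Theta(H_Y,K_Y)+\Theta(H_Y,K_V)\le3p$.

The vector $z_0=D^{-1}c$ satisfies $z_0^THz_0\ge4/3$ and $\|z_0\|^2\le\pi^2/h$. Its multiple $z$ with $z^THz=1$ satisfies $\|z\|^2\le3\pi^2/(4h)\le8/h$. Finally, $Kz=\frac13DK_YDz$ and $\frac13DH_YD\le H$. By \eqref{sector}, $|y^TKz|\le(y^THy)^{1/2}$ for every $y$, which is the last claim.
\end{proof}

\begin{thm}\label{thm.spectrum}
Let $r\ge2$, $1>\lambda_1\ge\cdots\ge\lambda_{r-1}>-1$ and $\lambda_r=0$. Put
\begin{align*}
  \mu_j=\frac{1+\lambda_j}{1-\lambda_j},\qquad \tau=\sum_{j=1}^r\mu_j,\qquad
  \tau'=\tau-\mu_1,\qquad \nu=\sum_{j=1}^r\frac1{1+\lambda_j}.
\end{align*}
If $m\ge1100\nu$, then
\begin{align*}
  \sup_A\ks\asymp\sup_A\gamma\asymp m\tau\min\{m,\tau'\}.
\end{align*}
The suprema run over the real matrices with $m$ nonzero rows and rank $r$ for which $Q$ has the eigenvalues $\lambda_1,\ldots,\lambda_r$. The upper bound holds without the condition on $m$.
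\end{thm}
\begin{proof}
By Lemma \ref{lem.rate}, it suffices to treat $\gamma$. Note that $\tau$ agrees with \eqref{gamma.tau} and that $\tau\ge\tau'\ge1$.

\emph{Upper bound.} In a suitable orthonormal basis, the Cayley transform of $Q$ is triangular with diagonal $\mu_1,\ldots,\mu_r$. In this basis, $K_{ij}^2=H_{ij}^2\le\mu_i\mu_j$ for $i\ne j$. The nonzero singular values of $K$ occur in pairs, so
\begin{align*}
  \|K\|^2\le\tfrac12\|K\|_F^2\le\sum_{i<j}\mu_i\mu_j\le\mu_1\tau'+\tau'^2=\tau\tau'.
\end{align*}
Since $\|H\|\le\tau$, \eqref{bound.X} gives $2\gamma\le3m\tau\min\{m,\tau'\}$.

\emph{Lower bound when $\tau'\ge2$.} Here $d=r-1\ge2$ and $\nu\ge2$. Divide $\mu_1,\ldots,\mu_d$ into the terms of odd and of even index, with sums $h_1$ and $h_2$. Since the terms are nonincreasing,
\begin{align*}
  h_1\ge h_2,\qquad h_1\ge\frac{\tau-1}2\ge\frac\tau4,\qquad
  h_2\ge\frac{\tau'-1}2\ge\frac{\tau'}4\ge\frac12.
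\end{align*}
Lemma \ref{lem.triangular} gives $X_i=H_i+K_i$ and $z_i$ for the two groups. Let $k=m/1100\ge\nu$, and define $\eta\in(0,1]$ by $1/\eta=k\min\{k,h_2\}$. We couple the groups by setting
\begin{align*}
  X=\begin{pmatrix}X_1&0\\-2(1-\eta)H_2z_2z_1^TH_1&X_2\end{pmatrix}=H+K.
\end{align*}
This matrix is lower triangular and has the eigenvalues $\mu_1,\ldots,\mu_d$.

Put $H_0=H_1\oplus H_2$. The vectors $u=(H_1^{1/2}z_1,0)$ and $v=(0,H_2^{1/2}z_2)$ are orthonormal, and
\begin{align*}
  \tilde H&:=H_0^{-1/2}HH_0^{-1/2}=I-(1-\eta)(uv^T+vu^T),\\
  \tilde K&:=H_0^{-1/2}KH_0^{-1/2}=H_0^{-1/2}(K_1\oplus K_2)H_0^{-1/2}+(1-\eta)(uv^T-vu^T).
\end{align*}
The unit vector $f=(u+v)/\sqrt2$ satisfies $\tilde Hf=\eta f$, and all other eigenvalues of $\tilde H$ are at least $1$. Thus $H>0$, and $\tilde H^{-1/2}=\eta^{-1/2}ff^T+E$ with $\|E\|\le1$. By Lemma \ref{lem.triangular}, $\|\tilde K\|_*\le3d+2\le4d$ and $\|\tilde Kf\|\le2$. Since $f^T\tilde Kf=0$, we obtain
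\begin{align*}
  \Theta(H,K)=\Theta(\tilde H,\tilde K)\le4d+4\eta^{-1/2}\le4d+4k.
\end{align*}
Let $z=H_0^{-1/2}f=(z_1,z_2)/\sqrt2$. Then $\|z\|^2\le8/h_2$, and $\tilde H^{-1}\le I+ff^T/\eta$ gives
\begin{align*}
  \tr H^{-1}\le\tr H_0^{-1}+\frac{\|z\|^2}{\eta}\le3\sum_{j=1}^d\frac1{\mu_j}+8k.
\end{align*}
Because $1+1/\mu_j=2/(1+\lambda_j)$, these estimates yield
\begin{align*}
  d+\tr H^{-1}+\Theta(H,K)\le10\nu+12k\le22k.
\end{align*}
Let $T=(X-I)(X+I)^{-1}$. By Theorem \ref{thm.realization}, $Q=0\oplus T$ is realized with at most $1100k=m$ rows, and it has the prescribed eigenvalues.

It remains to estimate $\gamma$. We have $z^THz=\eta$. The first block of $Xz$ is $X_1z_1/\sqrt2$, and $z_1^TX_1z_1=1$ implies $\|X_1z_1\|^2\ge1/\|z_1\|^2\ge h_1/8$. By \eqref{variational},
\begin{align*}
  \gamma\ge\frac{h_1}{32\eta}\ge\frac{k\tau\min\{k,\tau'\}}{512}.
\end{align*}

\emph{Lower bound when $\tau'<2$.} Let $e,f_1,\ldots,f_{r-1}$ be orthonormal. By Lemma \ref{lem.small} with $W=1/(1+\lambda_j)$, at most $100\nu\le m/11$ projections suffice to annihilate $e$, fix $f_1$, and multiply $f_j$ by $\lambda_j$ for $j\ge2$. Follow them by a $k$-step turn of the frame $(e,f_1,\ldots,f_{r-1})$ through $\theta$ along $f_1$, where now $k=\lfloor m/2\rfloor$. With $g=\cos^k(\theta/k)$, the product has the eigenvalues $g\cos\theta,\lambda_2,\ldots,\lambda_r$, and its norm is at least $g$.

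The number $g\cos\theta$ equals $1$ at $\theta=0$. At $\theta=\pi$ it is at most $-1+\pi^2/k\le-1+1/\nu\le\lambda_1$. So we can choose $\theta\in(0,\pi]$ with $g\cos\theta=\lambda_1$. The product then has norm $\sigma<1$, and \eqref{elementary} gives
\begin{align*}
  1-\sigma^2\le\theta^2/k\le\pi^2(1-\lambda_1)/k.
\end{align*}
As $1/(1-\lambda_1)=(1+\mu_1)/2\ge\tau/4$, we get $\gamma\ge k\tau/(4\pi^2)$. This is the required order, since $\tau'<2$.
\end{proof}

\begin{rem}
Every system with a real spectrum satisfies $m\ge\nu$. Indeed, the symmetric part of $X^{-1}$ is $(H+K^TH^{-1}K)^{-1}\le H^{-1}\le A^TA$. Taking traces gives $\sum_j1/\mu_j\le m$, and so $2\nu\le m+r\le2m$. For nonnegative eigenvalues, $\nu\le r$. We have not tried to optimize the factor $1100$.
\end{rem}

Next, suppose that only the asymptotic factor of the Kaczmarz-Tanabe method is known. Complex eigenvalues are now allowed.

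\begin{thm}\label{thm.radius}
Let $r\ge3$, $0\le\rho<1$ and $m\ge(1+\rho)r$. Put
\begin{align*}
  s=m-r+1,\qquad t=\frac{1+\rho}{1-\rho}\min\{r,s\}.
\end{align*}
Over the real matrices with $m$ nonzero rows and rank $r$ for which all $|\lambda_j|\le\rho$,
\begin{align*}
  \sup_A\ks\asymp st\min\{s,t\}.
\end{align*}
In particular, for all $m\ge r\ge3$, the worst case among systems with $Q^r=0$ is of order $s\min\{r,s\}^2$.
\end{thm}
\begin{proof}
Let $\mu=(1+\rho)/(1-\rho)$, so that $\tau\le r\mu$. If $s\ge m/3$, then $m\le3s$ and $\tau\le3t$, and the upper bound follows from Theorem \ref{thm.upper}.

If $s<m/3$, then $r>2s$ and $\rho r<s$. Hence $\rho<1/2$, $t\ge s$ and $\tau\le r+4s$. Let $g_j$ be the eigenvalues of $A^TA$. We have $\sum_jg_j=m$, and Lemmas \ref{lem.skew} and \ref{lem.bounds} give $\sum_j1/g_j\le\tr H\le\tau$. Therefore
\begin{align*}
  \sum_j\frac{(g_j-1)^2}{g_j}\le m+\tau-2r\le5s.
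\end{align*}
It follows that $g_j\le7s$ and $1/g_j\le7s$. Also
\begin{align*}
  \|S\|^2\le\|AA^T-I\|_F^2=m-r+\sum_j(g_j-1)^2\le36s^2.
\end{align*}
Now \eqref{bound.A} gives $\gamma=O(s^3)$, as required.

For the lower bound, we may append new unknowns together with their coordinate rows. This adds zero eigenvalues to $Q$ and leaves $\sigma$ unchanged. If $s\ge3300$, put $r'=\min\{r,\lfloor s/1100\rfloor\}\ge3$. Apply Theorem \ref{thm.spectrum} with $s$ rows, rank $r'$ and eigenvalues $\rho,\ldots,\rho,0$. For this spectrum, $\nu\le r'$ and $\tau\ge\tau'\ge r'\mu/3\asymp t$. Append $r-r'$ unknowns, and repeat the last row until there are $m$ rows.

If $s<3300$, then $st\min\{s,t\}\asymp\mu$. Two unit rows with $a_1^Ta_2=\sqrt\rho$ give the eigenvalues $\rho,0$ and $\gamma=\mu$. Enlarge this system in the same way.
\end{proof}

The last theorem compares the two iteration counts directly. It involves neither the rank nor the eigenvalues.

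\begin{thm}\label{thm.count}
Let $m\ge2$ and $\ell\ge2$ be integers. Over the real matrices with $m$ nonzero rows for which $\|Q^\ell\|\le1/2$,
\begin{align*}
  \sup_A\ks\asymp m\ell\min\{m,\ell\}.
\end{align*}
This order is attained by matrices of rank at most $3$.
\end{thm}
\begin{proof}
Since $\|Q^j\|\le2^{-\lfloor j/\ell\rfloor}$, the matrix $X=I+2\sum_{j\ge1}Q^j$ has norm at most $4\ell$. The same bound holds for $H$ and $K$, so \eqref{bound.X} and Lemma \ref{lem.rate} give the upper bound.

Suppose that $m\ge3300$, and let $\rho=\max\{0,1-5/\ell\}$. For the eigenvalues $\rho,\rho,0$, we have $\nu\le3$ and $\tau'=2/(1-\rho)\ge\max\{2,2\ell/5\}$. The proof of Theorem \ref{thm.spectrum} gives a matrix $Q=0\oplus T$ with $\gamma$ of the required order, where $T$ is a lower triangular contraction of order $2$ with both diagonal entries $\rho$. If $\ell\le5$, then $T^2=0$. Otherwise, $\det(I-T^TT)>0$ gives $|T_{21}|\le1-\rho^2$, and
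\begin{align*}
  \|T^\ell\|\le\rho^\ell+\ell\rho^{\ell-1}(1-\rho^2)\le11\rho^{\ell-1}\le11e^{-25/6}<\tfrac12.
\end{align*}

If $m<3300$, take two unit rows with $a_1^Ta_2=\sigma=2^{-1/(2\ell-1)}$ and repeat the second. Then $\|Q^\ell\|=\sigma^{2\ell-1}=1/2$, and $\ks\ge\ell$ by Lemma \ref{lem.rate}.
\end{proof}

\section{Extremal examples}
\label{sec.examples}

We give two families along which $\gamma/\Phi(m,\tau)\to1$, while the term $(m+\tau)/2$ in \eqref{Phi} becomes negligible. The first has $\tau<m$ and the second has $\tau>m$. Hence the constant $2/\pi^2$ is optimal in both ranges.

\subsection{Systems with finite termination}

Fix $d=r-1\ge2$, and let $J$ be the lower shift matrix of order $d$. Let $x$ be the unit vector proportional to $(\sin(j\pi/d))_{j=1}^d$. Then $x_d=0$, $\|Jx\|=1$ and $x^TJx=\cos(\pi/d)$. For $0<\beta<1$, let $C$ be the lower triangular matrix with positive diagonal such that
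\begin{align*}
  C^TC=xx^T+\beta^2(I-xx^T).
\end{align*}
Its last row is $(0,\ldots,0,\beta)$, and $C\to I$ as $\beta\to1$.

The matrix $T=JC$ is nilpotent. It satisfies $\|T\|=\|Tx\|=1$, and its norm on $x^\bot$ is at most $\beta$. The angle $\theta$ between $x$ and $Tx$ tends to $\pi/d$ as $\beta\to1$. Write $Tx=\cos\theta\,x+\sin\theta\,w$ with a unit vector $w\perp x$, and let $O$ be the rotation through $\theta$ in the plane of $x$ and $w$. Since $x$ is a right singular vector, $T=O(1\oplus T')$ on $\R x\oplus x^\bot$, with $\|T'\|\le\beta$.

Fix $p$ such that $g'=\cos^{2p}(\pi/(2p))>\beta$, and let $g=\cos^k(\theta/k)$. The projection with normal $e$, followed by the turns \eqref{three.turns} with $p$, $k$ and $p$ steps and the upper sign, gives $0\oplus O(g\oplus D)$. Here $D$ acts on $x^\bot$, multiplies $w$ by $g'$ and fixes the vectors orthogonal to $w$. Moreover,
\begin{align*}
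  gT=O(g\oplus D)(1\oplus gD^{-1}T'),\qquad \|gD^{-1}T'\|\le\beta/g'<1.
\end{align*}
Apply Theorem \ref{thm.realization} in $\R e\oplus x^\bot$ to $gD^{-1}T'$. By compactness, the number of projections it uses is bounded independently of $k$.

Thus $Q=0\oplus gT$ is realized with $m=k+O(1)$ rows. It has $\tau=r$, $\sigma=g$, and $\gamma\sim2m/\theta^2$ as $k\to\infty$. Letting first $k\to\infty$ and then $\beta\to1$, we obtain
\begin{align*}
  \frac{\gamma}{\Phi(m,\tau)}\longrightarrow\frac{(r-1)^2}{r^2+\pi^2/4}.
\end{align*}
The right-hand side tends to $1$ as $r\to\infty$.

\subsection{Systems with nearly parallel rows}

Let $k=m-1$ be large and fixed, and put $\alpha=\frac12\tan\frac{\pi}{2k}$ and $s=k\sin^2\frac{\pi}{2k}$. Before normalization, the rows are
\begin{align*}
  (1,\varepsilon u_j^T),\qquad u_j=\Big(\alpha\cos\frac{j\pi}{k},\ \sin\frac{j\pi}{k}\Big)^T,\qquad j=0,\ldots,k.
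\end{align*}
This system has rank $3$. The map $E_jv=(-\varepsilon u_j^Tv,v)$ parametrizes the $j$-th hyperplane. We read the index $-1$ as $k$ and put $\Delta_j=u_j-u_{j-1}$. The $j$-th projection maps $E_{j-1}v$ to
\begin{align*}
  E_j\Big(v-\frac{\varepsilon^2u_j\Delta_j^Tv}{1+\varepsilon^2\|u_j\|^2}\Big),
\end{align*}
and it reduces the squared norm by $\varepsilon^2(\Delta_j^Tv)^2/(1+\varepsilon^2\|u_j\|^2)$. Hence $QE_k=E_k(I-\varepsilon^2F+O(\varepsilon^4))$, where $F=\sum_{j=0}^ku_j\Delta_j^T$.

We have $F+F^T=\sum_{j=0}^k\Delta_j\Delta_j^T$, with $\Delta_0=(2\alpha,0)^T$ and $\sum_{j=1}^k\Delta_j\Delta_j^T=2s\diag(\alpha^2,1)$. Also $F_{12}-F_{21}=\alpha k\sin(\pi/k)=s$. Therefore
\begin{align*}
  F=\begin{pmatrix}(2+s)\alpha^2&s/2\\-s/2&s\end{pmatrix}.
\end{align*}
For large $k$ we have $(2+s)\alpha^2<2s$, so the eigenvalues of $F$ are complex conjugate, with real part greater than $s/2$. As $\varepsilon\to0$, it follows that $\tau\to\infty$ and $\tau\le(8+o(1))/(s\varepsilon^2)$.

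On the other hand, the first projection fixes $E_0(1,0)^T$. Following this vector through the remaining projections gives $1-\sigma^2\le2s\alpha^2\varepsilon^2+O(\varepsilon^4)$. Thus $\liminf_{\varepsilon\to0}\gamma/\tau\ge1/(8\alpha^2)$, and
\begin{align*}
  \liminf_{\varepsilon\to0}\frac{\gamma}{\Phi(m,\tau)}\ge\frac{\cot^2\big(\pi/(2m-2)\big)}{1+4m^2/\pi^2}.
\end{align*}
The right-hand side tends to $1$ as $m\to\infty$.

\section{Conclusion}

The number of equations and the eigenvalues of the Kaczmarz-Tanabe matrix bound the convergence rate of the symmetric method through \eqref{Phi}, with an optimal leading constant. For every real spectrum with $m\ge1100\nu$, Theorem \ref{thm.spectrum} gives the worst case up to an absolute constant. The ranking of the two methods observed in \cite{Kang2022} does not extend to all systems: if the Kaczmarz-Tanabe method halves every error in $\ell\ge2$ iterations, the symmetric method can need order $m\min\{m,\ell\}$ times as many, and no more.

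Two cases are not settled here. For an individually prescribed spectrum with nonreal eigenvalues, we have only the upper bound. For a prescribed spectral radius, we have not determined the order when $m<(1+\rho)r$.

\end{document}
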